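\documentclass{article}

\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Poisson Characterization of\\
Conditional Independence under Infinite Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Routh proved that conditional independence under an explosive measure
on a punctured product space amounts to ordinary conditional independence of
the coordinate projections of a Poisson process with that mean measure. We give
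a short, self-contained proof. Testing against products of two exponential
functionals turns the statement about the Poisson process into a single
integral identity for its mean measure, which settles both implications at
once. The only formula needed for the Poisson process is its Laplace
functional. We obtain all five equivalent conditions in the general form of the
theorem, and the coordinate spaces need to be Borel only for the condition that
refers to a probability kernel.
\end{abstract}

\section{Introduction and overview of results}\label{Sec:intro}

Exponent measures of multivariate extremes and L\'evy measures typically have
infinite mass, so the usual definition of conditional independence does not
apply to them. Building on work of Engelke and Hitz \cite{EH}, Engelke, Ivanovs
and Strokorb \cite{EIS} proposed a substitute, in which one tests the measure
on rectangles of finite mass.

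Let $V=\{1,\ldots,d\}$, and let $\Lambda$ be a Borel measure on
$\R^V\setminus\{0_V\}$ that is finite on sets bounded away from the origin
$0_V$. Put $y_I=(y_v)_{v\in I}$ for $I\subseteq V$, and
$P_R=\Lambda(\cdot\cap R)/\Lambda(R)$ whenever $0<\Lambda(R)<\infty$.

\begin{Def}[{\cite[Definition 3.1]{EIS}}]\label{Def:intro}
Let $A,B,C\subseteq V$ be disjoint, with union $D$. A test set is a product
$R=\prod_{v\in V}R_v$ of Borel sets such that $R_v=\R$ for $v\notin D$,
$0_V\notin\overline R$ and $\Lambda(R)>0$. We write $A\perp B\mid C$ if
\[
Y_A\perp Y_B\mid Y_C\quad\text{for } Y\sim P_R \text{ and every test set } R.
\]
\end{Def}

Leaving the coordinates outside $D$ unrestricted is the same as passing to the
marginal measure on $\R^D\setminus\{0_D\}$, as is done in \cite{EIS,BR}. The
measure is assumed to be \emph{explosive}, meaning that it satisfies condition
(E1) of \cite{EIS}:
\begin{equation}\label{eq:E1}
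\Lambda(y_v\neq0,\ y_I=0_I)\in\{0,\infty\},
\qquad I\subseteq V,\ v\in V\setminus I.
\end{equation}
Let $\xi$ be a Poisson process with mean measure $\Lambda$, and let
$\xi_I=\xi(y_I\in\cdot)$ be its projection on $\R^I$. Our aim is a simpler proof
of the following theorem of Bai and Routh.

\begin{Thm}[{\cite[Theorem 1.2]{BR}}]\label{Thm:intro}
Under \eqref{eq:E1}, for all disjoint $A,B,C\subseteq V$,
\[
A\perp B\mid C\quad\Longleftrightarrow\quad \xi_A\perp\xi_B\mid\xi_C .
\]
For $C=\emptyset$ the right side means that $\xi_A$ and $\xi_B$ are independent.
\end{Thm}

We prove the general version, \cite[Theorem 4.5 and Remark 4.7]{BR}, which has
abstract coordinate spaces and five equivalent conditions. It is
Theorem~\ref{Thm:main} below. An earlier theorem of the same type, for the jump
part of a L\'evy process, is due to Engelke, Ivanovs and Th{\o}stesen
\cite{EIT}.

The proof in \cite{BR} splits the process according to whether $y_C=0_C$, and
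realizes the part with $y_C\ne0_C$ as a marked process by disintegration. One
implication rests on a conditional covariance formula, obtained by
differentiating a conditional Laplace functional under a random integral
\cite[Lemma 3.2]{BR}. The other uses a measurable enumeration of the points and
a representation by independent uniform variables
\cite[Proposition 3.3]{BR}, together with a case analysis of the part with
$y_C=0_C$ \cite[Lemma 3.6]{BR}. For the link with
Definition~\ref{Def:intro}, the reader is referred to the arguments of
\cite{EIS}.

We replace the point process arguments by one computation with the bounded
variables
\[
W(f)=e^{\int f\,d\Lambda}\prod_{y\in\xi}\bigl(1-f(y)\bigr),\qquad 0\le f\le1 .
\]
Conditioning on $\xi_C$ turns $W(f)$ into $W(Qf)$, where $Qf$ is the average of
$f$ given $y_C$, set to zero where $y_C=0_C$. Hence
$\xi_A\perp\xi_B\mid\xi_C$ says that $W(f)-W(Qf)$ is orthogonal to $W(g)W(k)$,
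for integrable functions $f,g,k$ of $y_A,y_B,y_C$ respectively. By the Laplace
functional, this orthogonality is exactly the identity
\[
\int (f-Qf)\,g\,(1-k)\,d\Lambda=0 .
\]
Every step is an equivalence, so no construction is needed for a converse. The
cases $C=\emptyset$ and $A\cup B\cup C\neq V$ need no separate treatment.

The tools are classical. Up to the sign of $f$, the $W(f)$ are the exponential
vectors of Poisson space; for their inner products and density see Last and
Penrose \cite[Section 2]{LPFock}. The rule $W(f)\mapsto W(Qf)$ expresses the
known fact that conditioning on a Poisson factor is the exponential of a
conditional expectation on the base space. Roy \cite{Roy} uses this fact to
study relatively independent joinings of Poisson suspensions. The feature to be
handled here is that $\sigma(\xi_B,\xi_C)$ is in general smaller than
$\sigma(\xi_{B\cup C})$, since it does not record which points belong together.
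The products $W(g)W(k)$ generate precisely the smaller $\sigma$-field. The
equivalences among the conditions on $\Lambda$ alone are due, in the Euclidean
case, to \cite[Theorems 4.1 and 4.4, Section 5.1]{EIS}. We claim no new idea for
them, but we prove them in full, so that no result of \cite{BR} or \cite{EIS}
is used.

Section~\ref{Sec:prelim} lists the textbook facts we rely on.
Section~\ref{Sec:poisson} carries out the computation above, and
Section~\ref{Sec:general} connects it with the test sets.

\section{Preliminaries}\label{Sec:prelim}

Let $\xi$ be a Poisson process with $\sigma$-finite mean measure $\Lambda$ on a
measurable space $E$. We write $\mu(f)=\int f\,d\mu$, and ``a.e.'' refers to
$\Lambda$. Three standard facts will be used.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Laplace functional.} For measurable $u:E\to[0,\infty]$, we have
$\E e^{-\xi(u)}=\exp\{-\Lambda(1-e^{-u})\}$. See \cite[Theorem 3.9]{LP};
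infinite values of $u$ are covered by truncation.

\item \emph{Monotone class theorem.} If a family $\mathcal M$ of bounded random
variables contains $1$ and its linear span is closed under products, then this
span is dense in $L^2(\sigma(\mathcal M))$. See \cite[Theorem I.21]{DM}.

\item \emph{Doob's criterion.} Random elements satisfy $X\perp X'\mid X''$ if
and only if $\E[U\mid X',X'']=\E[U\mid X'']$ for all $U\in L^2(\sigma(X))$. See
\cite[Chapter 8]{K}.
\end{enumerate}

Let $\T$ be the set of measurable $f:E\to[0,1]$ with $\Lambda(f)<\infty$. With
$\log0=-\infty$ and $e^{-\infty}=0$, put
\[
W(f)=\exp\bigl\{\Lambda(f)+\xi(\log(1-f))\bigr\},\qquad f\in\T .
\]
Then $0\le W(f)\le e^{\Lambda(f)}$ and $W(0)=1$, and (F1) gives $\E W(f)=1$.
Since $(1-f)(1-g)=1-(f+g-fg)$, we have for $f,g\in\T$
\begin{equation}\label{eq:W}
W(f)W(g)=e^{\Lambda(fg)}\,W(f+g-fg),
\qquad\text{and hence}\qquad
\E[W(f)W(g)]=e^{\Lambda(fg)} .
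\end{equation}

\section{Conditional independence of the projected processes}\label{Sec:poisson}

For $v\in V$, let $E_v$ be a measurable space with a distinguished point $o_v$.
Put $E_I=\prod_{v\in I}E_v$ and $o_I=(o_v)_{v\in I}$, where $E_\emptyset$ is the
one-point space $\{o_\emptyset\}$. From now on $\Lambda$ is a measure on
$E=E_V\setminus\{o_V\}$ that satisfies the following conditions.

\begin{Ass}\label{Ass}~
\begin{enumerate}[label=(\roman*)]
\item For each $v\in V$ there are measurable sets
$L_{h,v}\uparrow E_v\setminus\{o_v\}$, $h=1,2,\ldots$, such that the sets
$R_{h,v}=\{y\in E: y_v\in L_{h,v}\}$ have finite $\Lambda$-measure.
\item $\Lambda(y_v\neq o_v,\ y_I=o_I)\in\{0,\infty\}$ for all $I\subseteq V$ and
$v\in V\setminus I$.
\end{enumerate}
\end{Ass}

Both conditions are contained in \cite[Assumption 3]{BR}, which also requires
the $E_v$ to be Borel spaces.

For $I\subseteq V$, let $\F_I$ be the $\sigma$-field on $E$ generated by
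$y\mapsto y_I$. The projection $\xi_I=\xi(y_I\in\cdot)$ generates the same
$\sigma$-field as the counts $\xi(F)$, $F\in\F_I$. Put
\begin{gather*}
Z_I=\{y\in E:y_I=o_I\},\qquad R_{h,I}=\bigcup_{v\in I}R_{h,v},\\
\T_I=\{f\in\T: f\text{ is $\F_I$-measurable and vanishes on }Z_I\}.
\end{gather*}
The sets $R_{h,I}\in\F_I$ have finite measure and increase to $E\setminus Z_I$.
Every $F\in\F_I$ either contains $Z_I$ or is disjoint from it. Each $\T_I$
contains $0$ and is closed under $(f,g)\mapsto f+g-fg$, so by \eqref{eq:W} the
span of $\{W(f):f\in\T_I\}$ contains $1$ and is closed under products.

Fix disjoint, possibly empty, sets $A,B,C\subseteq V$. Outside $Z_C$, the
restriction of $\Lambda$ to $\F_C$ is $\sigma$-finite. So for measurable
$f:E\to[0,1]$, the Radon--Nikodym theorem gives an a.e.\ unique
$\F_C$-measurable function $Qf:E\to[0,1]$ that vanishes on $Z_C$ and satisfies
\begin{equation}\label{eq:Q}
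\Lambda(k\,Qf)=\Lambda(kf\one_{E\setminus Z_C})
\qquad\text{for all $\F_C$-measurable } k\ge0 .
\end{equation}
Taking $k=1$ shows that $Q$ maps $\T$ into $\T_C$. On any set $K\in\F_C$ with
$K\cap Z_C=\emptyset$ and $0<\Lambda(K)<\infty$, the function $Qf$ is the usual
conditional expectation of $f$ given $\F_C$ under
$P_K=\Lambda(\cdot\cap K)/\Lambda(K)$. In particular, $Q$ respects linear
combinations and monotone limits. We abbreviate $Q\one_F$ to $Q(F)$.

\begin{Lem}\label{Lem}
Under Assumption~\ref{Ass}:
\begin{enumerate}[label=(\roman*)]
\item for each $I\subseteq V$, the variables $W(f)$, $f\in\T_I$, generate
$\sigma(\xi_I)$ up to null sets;
\item $\E[W(f)\mid\xi_C]=W(Qf)$ for all $f\in\T$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) These variables are $\sigma(\xi_I)$-measurable. Conversely, let $F\in\F_I$.
The variable $W(\frac12\one_{F\cap R_{h,I}})$ is a positive constant times
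$2^{-\xi(F\cap R_{h,I})}$, and letting $h\to\infty$ recovers
$\xi(F\setminus Z_I)$. The remaining count $\xi(F\cap Z_I)$ is $0$ or
$\xi(Z_I)$. Now $Z_I=\bigcup_{v\notin I}\{y_v\ne o_v,\ y_I=o_I\}$ has measure
$0$ or $\infty$ by Assumption~\ref{Ass}(ii), so $\xi(Z_I)$ is a.s.\ constant.

(ii) For $k\in\T_C$, equations \eqref{eq:W} and \eqref{eq:Q} give
\[
\E[W(f)W(k)]=e^{\Lambda(kf)}=e^{\Lambda(k\,Qf)}=\E[W(Qf)W(k)].
\]
The variable $W(Qf)$ is $\sigma(\xi_C)$-measurable, and the $W(k)$ span a dense
subspace of $L^2(\sigma(\xi_C))$ by (i) and (F2).
\end{proof}

Since $\T_\emptyset=\{0\}$, part (i) shows that $\sigma(\xi_\emptyset)$ is
trivial. Conditional independence given $\xi_\emptyset$ is therefore plain
independence. The next proposition is the core of the proof.

\begin{Pro}\label{Pro}
Under Assumption~\ref{Ass}, the relation $\xi_A\perp\xi_B\mid\xi_C$ is
equivalent to the pair of conditions
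\begin{gather}
Q(F\cap G)=Q(F)\,Q(G)\quad\text{a.e., for all }F\in\F_A,\ G\in\F_B,
\label{eq:factor}\\
\Lambda(y_A\ne o_A,\ y_B\ne o_B,\ y_C=o_C)=0 .\label{eq:face}
\end{gather}
\end{Pro}

\begin{proof}
Throughout, $f,g,k$ range over $\T_A,\T_B,\T_C$ respectively. By
Lemma~\ref{Lem}(i) and (F2), the $W(f)$ span a dense subspace of
$L^2(\sigma(\xi_A))$, and the products $W(g)W(k)$ span a dense subspace of
$L^2(\sigma(\xi_B,\xi_C))$. Therefore
\begin{align*}
\xi_A\perp\xi_B\mid\xi_C
&\iff \E[W(f)\mid\xi_B,\xi_C]=W(Qf) &&\text{for all } f\\
&\iff \E\bigl[(W(f)-W(Qf))\,W(g)W(k)\bigr]=0 &&\text{for all } f,g,k\\
&\iff \Lambda\bigl((f-Qf)(g+k-gk)\bigr)=0 &&\text{for all } f,g,k.
\end{align*}
The first line uses (F3) and Lemma~\ref{Lem}(ii). The last uses \eqref{eq:W}:
with $w=g+k-gk$, the expectation in the second line equals
$e^{\Lambda(gk)}\bigl(e^{\Lambda(wf)}-e^{\Lambda(w\,Qf)}\bigr)$.

Put $\gamma=\gamma(f,g)=Q(fg)-Qf\,Qg$. We have $\Lambda((f-Qf)k)=0$ by
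\eqref{eq:Q}, so the last integral in the chain equals
\begin{equation}\label{eq:split}
\Lambda\bigl((f-Qf)\,g\,(1-k)\bigr)
=\Lambda(fg\one_{Z_C})+\Lambda\bigl((1-k)\gamma\bigr).
\end{equation}
Here we used $Qf=k=0$ on $Z_C$, and \eqref{eq:Q} outside $Z_C$; all terms are
finite because $f$ and $Qf$ are integrable. If \eqref{eq:split} vanishes for all
$k$, then comparison with $k=0$ gives $\Lambda(k\gamma)=0$ for all $k$. As
$\gamma$ is a difference of two members of $\T_C$, this forces
$\Lambda(\gamma^2)=0$. Thus $\xi_A\perp\xi_B\mid\xi_C$ holds if and only if
\[
\gamma(f,g)=0\ \text{ a.e.}\quad\text{and}\quad\Lambda(fg\one_{Z_C})=0
\qquad\text{for all } f,g .
\]

It remains to pass between functions and sets. The second condition follows from
\eqref{eq:face}, and gives it back on taking $f=\one_{R_{h,A}}$,
$g=\one_{R_{h,B}}$ and $h\to\infty$. The first follows from \eqref{eq:factor} by
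approximation with simple functions. Conversely, replacing $F$ or $G$ by its
complement only changes the sign of $\gamma(\one_F,\one_G)$, so in
\eqref{eq:factor} we may assume $F\cap Z_A=G\cap Z_B=\emptyset$. Then take
$f=\one_{F\cap R_{h,A}}$, $g=\one_{G\cap R_{h,B}}$ and let $h\to\infty$.
\end{proof}

\section{The general characterization}\label{Sec:general}

We keep the setting of Section~\ref{Sec:poisson} and put $D=A\cup B\cup C$.

\begin{Def}[{\cite[Definition 4.4]{BR}}]\label{Def:general}
A test set is a product $R=\prod_{v\in V}R_v$ of measurable sets such that
$R_v=E_v$ for $v\notin D$, $R\subseteq R_{h,D}$ for some $h$, and
$\Lambda(R)>0$. We write $A\perp B\mid C$ if $Y_A\perp Y_B\mid Y_C$ for
$Y\sim P_R$ and every test set $R$.
\end{Def}

For $E_v=\R$, $o_v=0$ and $L_{h,v}=\{x:|x|>1/h\}$, this is
Definition~\ref{Def:intro}, and Assumption~\ref{Ass} reduces to the hypotheses
of Theorem~\ref{Thm:intro}. That theorem is thus a case of
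(a)$\Leftrightarrow$(e) below.

One of the five conditions involves a kernel. Let $\Lambda_C^o$ be the
restriction of $\Lambda(y_C\in\cdot)$ to $E_C\setminus\{o_C\}$. If the $E_v$ are
Borel spaces, disintegration \cite[Theorem 3.4]{K} provides a probability kernel
$\nu$ from $E_C\setminus\{o_C\}$ to $E_A\times E_B$ such that
\begin{equation}\label{eq:kernel}
\Lambda\bigl((y_A,y_B)\in M,\ y_C\in N\bigr)
=\int_N\nu(M\mid z)\,\Lambda_C^o(dz)
\end{equation}
for all measurable $M\subseteq E_A\times E_B$ and
$N\subseteq E_C\setminus\{o_C\}$.

\begin{Thm}\label{Thm:main}
Let Assumption~\ref{Ass} hold, and let $A,B,C\subseteq V$ be disjoint. Then
conditions (a), (b), (c) and (e) below are equivalent. If the $E_v$ are Borel
spaces, they are also equivalent to (d).
\begin{enumerate}[label=(\alph*)]
\item $A\perp B\mid C$.
\item $Y_A\perp Y_B\mid Y_C$ for $Y\sim P_{R_{h,v}}$, whenever $v\in D$ and
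$\Lambda(R_{h,v})>0$.
\item $Y_A\perp Y_B\mid Y_C$ for $Y\sim P_{R_{h,c}}$, whenever $c\in C$ and
$\Lambda(R_{h,c})>0$; and \eqref{eq:face} holds.
\item For $\Lambda_C^o$-a.e.\ $z$, the measure $\nu(\cdot\mid z)$ is the product
of its marginals on $E_A$ and $E_B$; and \eqref{eq:face} holds.
\item $\xi_A\perp\xi_B\mid\xi_C$.
\end{enumerate}
For $C=\emptyset$, both (c) and (d) reduce to
$\Lambda(y_A\ne o_A,\ y_B\ne o_B)=0$.
\end{Thm}

\begin{proof}
We show (c)$\Leftrightarrow$(e), then
(a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a), and finally
(c)$\Leftrightarrow$(d).

\medskip\noindent$\bullet$ (c)$\Leftrightarrow$(e).
The countably many sets $R_{h,c}\in\F_C$ have union $E\setminus Z_C$. On each of
them that has positive measure, $Q$ is the conditional expectation given $\F_C$
under $P_{R_{h,c}}$. So the first half of (c) is a restatement of
\eqref{eq:factor}, and Proposition~\ref{Pro} applies.

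\medskip\noindent$\bullet$ (a)$\Rightarrow$(b).
The sets $R_{h,v}$ in (b) are test sets.

\medskip\noindent$\bullet$ (b)$\Rightarrow$(c).
Only \eqref{eq:face} needs proof. Let $\mu=\Lambda(\cdot\cap Z_C)$. If
\eqref{eq:face} fails, then $\mu(R_{h,a}\cap R_{h,b})>0$ for some $a\in A$,
$b\in B$ and $h$. For $n\ge h$, apply (b) to $R_{n,b}$ and condition on the
event $Y_C=o_C$, which has positive probability. The sets $R_{h,a}$ and
$R_{h,b}$ are independent under the resulting law
$\mu(\cdot\cap R_{n,b})/\mu(R_{n,b})$, so
\[
\mu(R_{h,a}\cap R_{h,b})\,\mu(R_{n,b})
=\mu(R_{h,a}\cap R_{n,b})\,\mu(R_{h,b})
\le\Lambda(R_{h,a})\,\Lambda(R_{h,b})<\infty .
\]
Letting $n\to\infty$ gives $0<\Lambda(y_b\ne o_b,\ y_C=o_C)<\infty$, contrary to
Assumption~\ref{Ass}(ii).

\medskip\noindent$\bullet$ (c)$\Rightarrow$(a).
Let $R$ be a test set, $F\in\F_A$ and $G\in\F_B$. We check that
\begin{equation}\label{eq:goal}
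P_R(F\cap G\mid\F_C)=P_R(F\mid\F_C)\,P_R(G\mid\F_C)
\end{equation}
holds $P_R$-a.s., first on $Z_C$ and then outside it.

Suppose $P_R(Z_C)>0$. Then $o_c\in R_c$ for all $c\in C$. Since $o_V\notin R$,
we have $o_v\notin R_v$ for some $v\in A\cup B$, and by symmetry we may take
$v\in A$. So $y_A\ne o_A$ on $R$, and \eqref{eq:face} gives $y_B=o_B$ a.e.\ on
$R\cap Z_C$. Hence $P_R(G\mid Z_C)\in\{0,1\}$, which proves \eqref{eq:goal} on
$Z_C$.

Next write $R=S_A\cap S_B\cap S_C$, where
$S_I=\{y\in E:y_v\in R_v\text{ for all }v\in I\}\in\F_I$, and put
$S=S_A\cap S_B$. Outside $Z_C$, for measurable $H\subseteq E$, we have Bayes'
formula
\[
P_R(H\mid\F_C)=\frac{Q(H\cap S)}{Q(S)}\qquad P_R\text{-a.s.}
\]
Indeed, call the ratio $q$, with $q=0$ where $Q(S)=0$. For $K\in\F_C$ disjoint
from $Z_C$, two applications of \eqref{eq:Q} give
$\int_{K\cap R}q\,d\Lambda=\int_{K\cap S_C}q\,Q(S)\,d\Lambda
=\Lambda(K\cap R\cap H)$, as required. Combining the formula with
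\eqref{eq:factor}, we obtain
\[
P_R(F\cap G\mid\F_C)=\frac{Q(F\cap S_A)\,Q(G\cap S_B)}{Q(S_A)\,Q(S_B)} .
\]
The right side is the product of its values for $G=E$ and for $F=E$, which is
\eqref{eq:goal}.

\medskip\noindent$\bullet$ (c)$\Leftrightarrow$(d).
By \eqref{eq:Q} and \eqref{eq:kernel}, we have
$Q(\{(y_A,y_B)\in M\})=\nu(M\mid y_C)$ a.e.\ outside $Z_C$. So
\eqref{eq:factor} says that, for all measurable $M_A\subseteq E_A$ and
$M_B\subseteq E_B$,
\[
\nu(M_A\times M_B\mid z)=\nu(M_A\times E_B\mid z)\,\nu(E_A\times M_B\mid z)
\quad\text{for $\Lambda_C^o$-a.e.\ } z .
\]
This follows from (d). Conversely, the $\sigma$-fields of the Borel spaces $E_A$
and $E_B$ are generated by countable algebras. One null set serves for all
$M_A,M_B$ in these algebras, and outside it $\nu(\cdot\mid z)$ agrees with the
product of its marginals on a generating $\pi$-system, hence everywhere.
\end{proof}

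\begin{Rem}
Explosiveness entered twice: in Lemma~\ref{Lem}(i), to make the counts
$\xi(Z_I)$ deterministic, and in the step (b)$\Rightarrow$(c). Consequently,
Proposition~\ref{Pro} holds under Assumption~\ref{Ass}(i) alone, with the same
proof, if each $\xi_I$ is replaced by its restriction to
$E_I\setminus\{o_I\}$. The functional representation of
\cite[Proposition 1.3]{BR} is a separate result, which is neither used nor
reproved here.
\end{Rem}

\end{document}
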